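\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\spnewtheorem*{theorem*}{Theorem}{\bfseries}{\itshape}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\spred}{\hat{\mathbf{s}}}
\newcommand{\caps}{\mathbf{a}}
\newcommand{\RT}{\textsc{Reserve-and-Trim}}

\begin{document}
\title{Sharp Bounds for Scheduling with Speed Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In scheduling with speed predictions, jobs are grouped into $m$ bags on the basis of predicted speeds for $m$ machines. The true speeds are then revealed, and the bags are scheduled whole so as to minimize the makespan. Balkanski, Ou, Stein, and Wei gave a $(1+\alpha)$-consistent algorithm with robustness $2+2/\alpha$, and a lower bound of roughly $1/(2\alpha)$.

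We close this factor-four gap. For every $\alpha\in(0,1/2]$ and arbitrary job sizes, we give a $\min\{\eta^2(1+\alpha),1+1/\alpha\}$ approximation, where $\eta$ is the prediction error. We also prove that every deterministic $(1+\alpha)$-consistent algorithm has robustness at least $1+1/\alpha-o(1)$ as $\alpha\to0$. Thus both the leading term and the additive constant of our robustness are optimal. Randomization can save at most an additive constant. For infinitesimal jobs, we determine the optimal robustness exactly for all $\alpha\le1/5$.
\end{abstract}

\section{Introduction}

Work must often be packaged before the resources that will process it are known. Stein and Zhong~\cite{SZ} modeled this as a two-stage problem, in which jobs are grouped into bags and the bags are later scheduled on a number of machines that was initially unknown. Eberle et al.~\cite{EHMNSS} extended the model to $m$ machines of unknown speeds. For this \emph{speed-robust scheduling} problem they obtained a $2-1/m$ approximation of the makespan, and Mina\v{r}\'ik and Sgall~\cite{MS} later obtained $1.6$ for equal-size jobs.

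Balkanski, Ou, Stein, and Wei~\cite{BOSW} studied the problem in the framework of algorithms with predictions~\cite{LV}. In their \emph{scheduling with speed predictions} (SSP) problem, a forecast of the speeds is available when the bags are formed. An algorithm is judged by its approximation ratio under a correct forecast, its \emph{consistency}, and under an arbitrary forecast, its \emph{robustness}. They achieved consistency $1+\alpha$ with robustness $2+2/\alpha$, and showed that a deterministic algorithm with this consistency has robustness at least $(1+\alpha)/(2\alpha)$ for large $m$.

To our knowledge, neither bound has been improved. Later work on scheduling with bags includes a random number of machines~\cite{BEKSW} and the total completion time objective~\cite{BMW}. Alghouass et al.~\cite{ABGM} obtain a $(1+\alpha,1+1/\alpha)$ trade-off for a different problem, which has uncertain job sizes, no bags, and a min-max benchmark. This leaves the following question.
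\begin{center}
\emph{How much robustness must be given up to come within a factor $1+\alpha$\\ of the optimum when the predicted speeds are correct?}
\end{center}

\paragraph{Our results.} We halve the robustness in the main theorem of~\cite{BOSW}, while keeping its consistency and its dependence on the prediction error $\eta$.

\begin{theorem*}[Theorems~\ref{thm:lower} and~\ref{thm:main} restated]
For every $\alpha\in(0,1/2]$, SSP with arbitrary job sizes and speeds has a deterministic $\min\{\eta^2(1+\alpha),1+1/\alpha\}$ approximation. Conversely, every deterministic $(1+\alpha)$-consistent algorithm has robustness at least $1+1/\alpha-o(1)$ as $\alpha\to0$.
\end{theorem*}

As in~\cite{BOSW}, polynomial running time costs a factor $1+\epsilon$. For $\alpha\in(1/2,1)$ we do not prove the bound $1+1/\alpha$. In that range, our algorithm with parameter $1/2$ has robustness $3$, whereas $2+2/\alpha>4$. We also prove the following results; see Table~\ref{tab:results}.
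\begin{itemize}
\item For every $\alpha$, the robustness of a deterministic $(1+\alpha)$-consistent algorithm is at least $1/\alpha-\alpha$, already for equal-size jobs. Our algorithm is therefore within an additive $1+\alpha$ of optimal for all $\alpha\le1/2$. For randomized algorithms, the robustness is at least $1/\alpha-2$ (Proposition~\ref{prop:unit}).
\item For infinitesimal jobs and $\alpha\le1/5$, the optimal robustness is exactly
\begin{equation}\label{eq:rho}
\rho(\alpha)=\max_{0<x\le1}\frac{1+\alpha-\alpha/x}{1-e^{-x}}=\frac1{4\alpha}+O(1)
\end{equation}
(Theorem~\ref{thm:sand}). The previous upper bound was $1+1/\alpha$.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
& \multicolumn{2}{c|}{Bounds of \cite{BOSW}} & \multicolumn{2}{c|}{This paper}\\ \cline{2-5}
Job sizes & Lower & Upper & Lower & Upper\\ \hline\hline
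General & $(1+\alpha)/(2\alpha)$ & $2+2/\alpha$ & $1+1/\alpha-o(1)$ & $1+1/\alpha$\\ \hline
Equal-size & $(1+\alpha)/(2\alpha)$ & $2+1/\alpha$ & $1/\alpha-\alpha$ & $1+1/\alpha$\\ \hline
Infinitesimal & $(1+\alpha)^2/(4\alpha)$ & $1+1/\alpha$ & $\rho(\alpha)$ & $\max\{2,\rho(\alpha)\}$\\ \hline
\end{tabular}
\medskip
\caption{Deterministic robustness at consistency $1+\alpha$, for $\alpha\le1/2$ and unrestricted $m$.}
\label{tab:results}
\end{table}

\paragraph{Technical overview.} Like the algorithm of~\cite{BOSW}, ours starts from an optimal schedule for the predicted speeds. It moves the contents of lightly loaded machines to heavily loaded ones, which frees bags with which to split the heavy loads. The analysis in~\cite{BOSW} bounds the robustness by a ratio between large and small bags. We instead use this step only to reserve a \emph{capacity} for each bag on the predicted machines. Any repacking of the jobs within these capacities remains consistent.

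The algorithm then lowers large capacities for as long as some repacking exists. The main step of the analysis is an exchange argument. If the final capacities could not be scheduled on the true machines, then the optimal schedule for the true speeds would have many lightly loaded machines. Their job sets could serve as bags, and this would allow one more capacity to be lowered.

The lower bound has one fast machine and many slow ones. To obtain the additive constant, we must stop the algorithm from trading the big jobs of the fast machine for small jobs, although all the jobs can be spread almost evenly. We achieve this by choosing job sizes with the Chinese remainder theorem.

\section{Preliminaries}

An instance of SSP has $n$ jobs with sizes $\p=(p_1,\dots,p_n)$ and $m$ machines with predicted speeds $\spred$ and true speeds $\s$. Jobs of size zero can be ignored, so we assume $p_j>0$. We write $p(X)=\sum_{j\in X}p_j$ and $P=p([n])$. Knowing only $\p$ and $\spred$, the algorithm partitions the jobs into $m$ possibly empty bags. It then learns $\s$ and assigns each bag to a machine. Machine $i$ finishes a job set $X$ at time $p(X)/s_i$, and the makespan is the latest finishing time.

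Approximation ratios are relative to $opt(\p,\s)$, the minimum makespan when jobs are assigned individually. An algorithm is \emph{$c$-consistent} if its ratio is at most $c$ whenever $\spred=\s$, and \emph{$\beta$-robust} if its ratio is always at most $\beta$. Both guarantees must hold for all $n$ and $m$. For randomized algorithms they refer to the expected makespan on a fixed instance. The prediction error is $\eta=\max_i\max\{\hat s_i/s_i,s_i/\hat s_i\}$. Rescaling $\s$ does not change approximation ratios, so our bounds also hold under the normalization $\max_is_i=\max_i\hat s_i$ used in~\cite{BOSW}.

Unless running time is discussed, the second stage is solved optimally. For every constant $\epsilon>0$, a $1+\epsilon$ approximation of the minimum makespan on machines of known speeds can be computed in polynomial time~\cite{HS88}.

\section{Consistency Forces Robustness Close to $1+1/\alpha$}
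\label{sec:lower}

We give two lower bounds, which hold regardless of running time. Both are proved in Appendix~\ref{app:lower}. The first uses the same kind of instance as~\cite{BOSW}, with one fast machine and many slow ones. There the fast machine carries half of the work. Giving it only about an $\alpha$ fraction nearly doubles the bound for small $\alpha$.

\begin{proposition}\label{prop:unit}
Let $\alpha\in(0,1)$. Even for equal-size jobs, a $(1+\alpha)$-consistent algorithm has robustness at least $1/\alpha-\alpha$ if it is deterministic, and at least $1/\alpha-2$ if it is randomized.
\end{proposition}

With general sizes, one job can be almost as large as the load of a slow machine. Forcing one more such job into some bag raises the bound by almost one.

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there is $\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0)$, every deterministic $(1+\alpha)$-consistent algorithm for SSP has robustness at least $1+1/\alpha-\epsilon$.
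\end{theorem}

\section{The Algorithm}

Fix $\alpha\in(0,1/2]$ and let
\[
A=1/\alpha\ge2,\qquad R=A+1\ge3,\qquad \delta=A/R=1/(1+\alpha).
\]
Our algorithm, \RT, is given in Algorithm~\ref{alg:main}. It starts from an optimal schedule $J_1,\dots,J_m$ for the predicted speeds. If these sets can be cut into a total of at most $m$ bags with at most $R$ jobs each, it returns those bags. Otherwise it runs two phases.

\paragraph{Reserving capacities.} For a scale $t>0$, give job $j$ the \emph{weight} $w_t(j)=\min\{p_j/t,1\}$, and let $w_t(X)$ be the total weight of a set $X$. Define the increasing thresholds
\[
\theta_0=0,\qquad\theta_1=\delta,\qquad\theta_k=R+(k-2)A\delta\quad(k\ge2).
\]
Using Lemma~\ref{lem:counts} below, the algorithm finds $t>0$ and integers $k_i\ge0$ with
\begin{equation}\label{eq:counts}
\sum_{i=1}^mk_i=m\qquad\text{and}\qquad\theta_{k_i}\le w_t(J_i)\le\theta_{k_i+1}\quad\text{for all }i.
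\end{equation}
Machine $i$ will hold $k_i$ bags. If $k_i=0$, then $w_t(J_i)\le\delta<1$ and hence $p(J_i)\le\delta t$. We treat such a set, even if it is empty, as a single \emph{package} of weight $\delta$ and nominal size $\delta t$. By~\eqref{eq:counts}, we can distribute the packages so that each machine with $k_i\ge1$ receives exactly $k_i-1$ of them.
\begin{itemize}
\item If $k_i=1$, then $J_i$ forms one bag, with capacity $\max\{t,p(J_i)\}$.
\item If $k_i\ge2$, then the jobs of $J_i$ and the $k_i-1$ packages are split into $k_i$ bags with weights in $[1,R]$, using Lemma~\ref{lem:split}. The capacity of such a bag is its total size, with packages counted at their nominal size.
\end{itemize}
This yields $m$ \emph{initial bags} with capacities $\caps=(a_1,\dots,a_m)$.

\paragraph{Trimming capacities.} Call job $j$ \emph{large} if $p_j>t$. A \emph{packing} for $\caps$ is a partition $B_1,\dots,B_m$ of the jobs that keeps every large job in its initial bag and has $p(B_h)\le a_h$ for all $h$. We call $\caps$ \emph{feasible} if it has a packing. The initial bags show that the initial capacities are feasible. The algorithm lowers capacities that exceed $At$, in steps of $t/2$, while preserving feasibility.

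\begin{algorithm}[H]
\caption{\RT}\label{alg:main}
\begin{algorithmic}[1]
\item[\textbf{Input:}] job sizes $\p$, predicted speeds $\spred$, parameter $\alpha\in(0,1/2]$
\State $J_1,\dots,J_m\gets$ an optimal schedule for the speeds $\spred$\label{li:opt}
\If{$\sum_i\lceil |J_i|/\lfloor R\rfloor\rceil\le m$}\label{li:test}
\State cut each $J_i$ into $\lceil |J_i|/\lfloor R\rfloor\rceil$ bags of at most $R$ jobs and \textbf{return} them\label{li:early}
\EndIf
\State find $t,k_1,\dots,k_m$ satisfying \eqref{eq:counts}
\State form the initial bags and their capacities $\caps$
\While{some $a_h>At$ can be lowered by $t/2$ with $\caps$ remaining feasible}\label{li:while}
\State $a_h\gets a_h-t/2$
\EndWhile
\State \textbf{return} a packing for $\caps$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm}

We first check that the algorithm is well defined. We then prove its consistency (Lemma~\ref{lem:caps}) and robustness (Lemma~\ref{lem:robust}), deduce the main theorem, and give a polynomial-time implementation.

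\subsubsection{Analysis of the initial bags}

The numbers $k_i$ are found as in a divisor method of apportionment.

\begin{lemma}\label{lem:counts}
If the test in Line~\ref{li:test} fails, then \eqref{eq:counts} has a solution.
\end{lemma}
\begin{proof}
Start with all $k_i=0$ and with $t$ so large that $w_t(J_i)\le\delta$ for all $i$. We increase $\sum_ik_i$ by one at a time and maintain the inequalities in~\eqref{eq:counts}.

Suppose that $\sum_ik_i<m$. Since the test failed, some machine $i$ satisfies
\[
|J_i|\ge k_i\lfloor R\rfloor+1\ge k_iA+1\ge\theta_{k_i+1}.
\]
Weights are continuous in $t$ and do not decrease as $t$ decreases, and $w_t(J_i)=|J_i|$ for $t\le\min_jp_j$. We can therefore decrease $t$, possibly by zero, to the first positive value at which some machine $i'$ has $w_t(J_{i'})=\theta_{k_{i'}+1}$. Increasing $k_{i'}$ by one then preserves all the inequalities.\qed
\end{proof}

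Suppose that machine $i$ has $k_i=k\ge2$. Since $A\delta+\delta=A$, its jobs and packages have total weight at least $R+(k-2)A+\delta\ge2k-1$ and at most $R+(k-1)A=kA+1$. The next lemma therefore provides its initial bags.

\begin{lemma}\label{lem:split}
Let $k\ge1$. Items of weight at most $1$ whose total weight $W$ lies in $[2k-1,kA+1]$ can be split into $k$ groups with weights in $[1,R]$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=1$ being immediate. For $k\ge2$, consider
\[
I=\big[\max\{1,\,W-(k-1)A-1\},\ \min\{R,\,W-2k+3\}\big]\subseteq[1,W].
\]
The length of $I$ is the minimum of $A$, $kA+2-W$, $W-2k+2$, and $(k-1)(A-2)+2$, so it is at least $1$. Hence, in any order of the items, some prefix has its weight in $I$. This prefix is the first group. The other items have total weight in $[2k-3,(k-1)A+1]$, so induction applies.\qed
\end{proof}

The loop in Line~\ref{li:while} makes at most $2(n+m)$ iterations. Indeed, the initial total capacity exceeds the total size of the large jobs by at most $(n+m)t$. Each other job accounts for at most $t$ of this excess, and so does each machine with $k_i\le1$. Every iteration reduces the excess by $t/2$, and feasibility keeps it nonnegative.

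\subsubsection{Analysis of consistency and robustness}

We need three properties of the capacities. The first one gives consistency.

\begin{lemma}\label{lem:caps}
The following hold throughout the trimming phase.
\begin{enumerate}
\item[(a)] The bags of machine $i$ have total capacity at most $(1+\alpha)p(J_i)$.
\item[(b)] Every capacity is at least $t$. If bag $h$ has no large job, then $a_h\le Rt$. Otherwise $a_h$ is at most $R$ times the size of its largest job.
\item[(c)] $RP-\sum_{h:a_h>t}a_h\ge mAt$ and $RP-\sum_ha_h\ge mt$.
\end{enumerate}
\end{lemma}
\begin{proof}
Trimming only lowers capacities, and a lowered capacity exceeds $At-t/2>t$. So it suffices to consider the initial capacities. Write $L_i=p(J_i)$, and note that $L_i\ge t\,w_t(J_i)\ge t\theta_{k_i}$.

(a) If $k_i=1$, then $(1+\alpha)L_i\ge(1+\alpha)\delta t=t$, which gives the claim. If $k_i\ge2$, then $\theta_{k_i}\ge(k_i-1)A\delta$, so the total capacity is $L_i+(k_i-1)\delta t\le(1+\alpha)L_i$.

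(b) Every initial bag has weight at most $R$. The size of each of its jobs, and the nominal size of each of its packages, is at most its weight times the maximum of $t$ and the largest job size in the bag. This gives the upper bounds. The lower bound holds by definition if $k_i=1$. If $k_i\ge2$, it holds because the bag has weight at least $1$.

(c) Since $P=\sum_iL_i$ and $m=\sum_ik_i$, it suffices to prove both inequalities for the bags of one machine $i$, with $L_i$ and $k_i$ in place of $P$ and $m$. This is trivial if $k_i=0$. If $k_i=1$ and $L_i>t$, both left-hand sides equal $AL_i\ge At$. If $k_i=1$ and $L_i\le t$, the capacity is $t$, and the left-hand sides are $RL_i\ge R\delta t=At$ and $RL_i-t\ge(A-1)t\ge t$. If $k_i\ge2$, then by (a) both are at least
\[
(A-\alpha)L_i\ge At(1-\alpha^2)\theta_{k_i}=At\big((1-\alpha^2)R+(k_i-2)(A-1)\big)\ge k_iAt,
\]
where we used $(1-\alpha^2)R\ge9/4$ and $A\ge2$.\qed
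\end{proof}

From now on $\caps$ denotes the final capacities, with the bags numbered so that $a_1\ge\dots\ge a_m$. For an index $\ell\in[m]$, put
\[
\tau_\ell=\frac{a_\ell}R,\qquad V_\ell=\sum_{h<\ell}a_h,\qquad U_\ell=\ell\tau_\ell+\frac{V_\ell}R.
\]
We call $\ell$ an \emph{obstruction} if the following three conditions hold.
\begin{enumerate}
\item[(O1)] $At<a_\ell\le Rt$.
\item[(O2)] Some bag $f\le\ell$ has no large job.
\item[(O3)] The jobs can be partitioned into $m-\ell$ possibly empty \emph{blocks}, each of size less than $\tau_\ell$, and a remainder of size less than $U_\ell$.
\end{enumerate}

We first show that only an obstruction can prevent robustness. The placement rule in the proof adapts that of~\cite{EHMNSS,BOSW}, where bags consisting of one large job follow the optimal schedule and the other bags are placed greedily.

\begin{lemma}\label{lem:place}
Let $S_1,\dots,S_m$ be any partition of the jobs. If there is no obstruction, then the bags can be assigned to the machines so that each machine $i$ receives total capacity at most $R\,p(S_i)$.
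\end{lemma}
\begin{proof}
Give machine $i$ the budget $R\,p(S_i)$. Let $f$ be the first bag with no large job, or $f=m+1$ if there is none. Assign each bag $h<f$ to the machine $i$ for which $S_i$ contains the largest job of the bag. By Lemma~\ref{lem:caps}(b), this respects the budgets. Then assign the bags $f,\dots,m$, in this order, to any machines with enough unused budget. Suppose that this fails at bag $\ell$. We show that $\ell$ is an obstruction.

Every unused budget is less than $a_\ell$, so $RP-V_\ell<ma_\ell$. If $a_\ell=t$, this contradicts the second inequality of Lemma~\ref{lem:caps}(c). If $t<a_\ell\le At$, it contradicts the first, because all assigned capacities exceed $t$. Hence $At<a_\ell\le a_f\le Rt$, and (O1) and (O2) hold.

Let $v_i$ be the capacity assigned to machine $i$ so far. From $R\,p(S_i)-v_i<a_\ell$ we get $p(S_i)<\tau_\ell+v_i/R$. Only $\ell-1$ bags have been assigned, so we can choose $m-\ell$ machines with $v_i=0$ and take their sets $S_i$ as the blocks. The other $\ell$ sets have total size less than $\ell\tau_\ell+V_\ell/R=U_\ell$. This proves (O3).\qed
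\end{proof}

The next lemma is the exchange argument.

\begin{lemma}\label{lem:exchange}
The final capacities have no obstruction.
\end{lemma}
\begin{proof}
Suppose that $\ell$ is an obstruction, and drop the subscripts of $\tau_\ell,V_\ell,U_\ell$. By (O1) and $A/R\ge2/3$, we have $t/2<\tau\le t$. Call the bags $1,\dots,\ell$ the \emph{head} and the other bags the \emph{tail}. Since $V\ge(\ell-1)R\tau$ and $R\ge3$,
\begin{equation}\label{eq:slack}
\sum_{h\le\ell}(a_h-\tau)-U=\frac{R-1}RV+R\tau-2\ell\tau\ge2(\ell-1)\tau+3\tau-2\ell\tau=\tau.
\end{equation}

Fix a packing $B_1,\dots,B_m$ for $\caps$. Each head capacity exceeds $At$ and cannot be lowered, so $p(B_h)>a_h-t/2>a_h-\tau$ for $h\le\ell$. By~\eqref{eq:slack}, the head holds total size more than $U$. By (O3), all the jobs together have size less than $U+(m-\ell)\tau$. It follows that the tail is nonempty and contains a bag $g$ with $p(B_g)<\tau$.

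Let $f$ be as in (O2), and obtain $\caps'$ from $\caps$ by lowering $a_f$ by $t/2$. We construct a packing for $\caps'$ in three steps. Call a job \emph{heavy} if its size exceeds $\tau$. Every large job is heavy, and neither $B_g$ nor any block contains a heavy job.

First, remove all jobs that are not heavy from $B_1,\dots,B_m$. If bag $f$ is still nonempty, move one of its jobs to the now empty bag $g$. This job is not large, so it may be moved, and it fits because $a_g\ge t$. Bag $f$ now has size at most $a_f-\tau<a'_f$, so all bags respect $\caps'$.

Second, match the $m-\ell$ blocks with the $m-\ell$ tail bags, and put each block into its matched bag if that bag is empty. It fits because $\tau\le t$. Every tail bag now holds either its block or a heavy job, so its size is at least that of its block. By (O3), the jobs that are not in the tail therefore have total size less than $U$.

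Third, insert the unplaced jobs one at a time into head bags in which they fit under $\caps'$. Each of these jobs has size at most $\tau$. If one of them fit nowhere, then by~\eqref{eq:slack} the head would already hold more than
\[
\sum_{h\le\ell}(a'_h-\tau)\ge U+\tau-t/2>U,
\]
which contradicts the second step. Thus $\caps'$ is feasible. Since $a_f\ge a_\ell>At$, this contradicts the termination of the loop in Line~\ref{li:while}.\qed
\end{proof}

\begin{lemma}\label{lem:robust}
\RT\ is $(1+1/\alpha)$-robust.
\end{lemma}
\begin{proof}
Let $S_1,\dots,S_m$ be an optimal schedule for the true speeds. It suffices to assign the bags so that machine $i$ receives size at most $R\,p(S_i)$. If the algorithm returns in Line~\ref{li:early}, then each bag has size at most $R$ times that of its largest job, and we send it to the machine of that job. Otherwise Lemmas~\ref{lem:place} and~\ref{lem:exchange} give the assignment.\qed
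\end{proof}

\subsubsection{Analysis of the dependence on the prediction error}

We pass from consistency to an error-dependent bound in the same way as~\cite{BOSW}.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1/2]$, \RT\ followed by an optimal schedule of its bags is a $\min\{\eta^2(1+\alpha),1+1/\alpha\}$ approximation for SSP.
\end{theorem}
\begin{proof}
The second bound is Lemma~\ref{lem:robust}. For the first, keep each bag on the machine for which it was created. Under $\spred$, the makespan is at most $(1+\alpha)opt(\p,\spred)$. This is immediate for Line~\ref{li:early} and follows from Lemma~\ref{lem:caps}(a) otherwise. Switching between $\spred$ and $\s$ changes the makespan of any fixed schedule by a factor of at most $\eta$. Under $\s$, the makespan is therefore at most $\eta(1+\alpha)opt(\p,\spred)\le\eta^2(1+\alpha)opt(\p,\s)$.\qed
\end{proof}

\subsubsection{Analysis of the running time}

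We implement the feasibility tests with the standard rounding and dynamic programming technique of~\cite{HS87}.

\begin{lemma}\label{lem:time}
For every constant $\epsilon>0$, the ratio of Theorem~\ref{thm:main} can be achieved up to a factor $1+\epsilon$ in polynomial time.
\end{lemma}
\begin{proof}
Fix a constant $\xi\in(0,1/2]$. Use a $1+\xi$ approximation~\cite{HS88} in Line~\ref{li:opt} and in the second stage. Each of these loses a factor of at most $1+\xi$, since only the proof of Theorem~\ref{thm:main} uses the optimality of $J_1,\dots,J_m$. The constructions in Lemmas~\ref{lem:counts} and~\ref{lem:split} take polynomial time, as $w_t(J_i)$ is piecewise linear in $1/t$ with at most $n$ breakpoints.

Run the trimming phase on a relaxed instance. Sizes in $[\xi t,t]$ are rounded down to multiples of $\xi^2t$, and \emph{tiny} jobs, those of size less than $\xi t$, may be divided among bags. A vector $\caps$ is then feasible exactly when the jobs that are not tiny can be packed and the total size after rounding is at most $\sum_ha_h$. The large jobs are fixed and there are at most $1/\xi^2$ rounded sizes. So a dynamic program over the bags, whose state is the number of unpacked jobs of each size, decides feasibility and finds a packing in $m\,(n+1)^{O(1/\xi^2)}$ steps. There are at most $2(n+m)$ iterations, with at most $m$ tests each.

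Lemmas~\ref{lem:caps} and~\ref{lem:place} are unaffected. An obstruction for the original sizes is also one for the rounded sizes. The proof of Lemma~\ref{lem:exchange} applies to the relaxed instance, because it uses the given packing only through its bag sizes and the positions of its heavy jobs, and tiny jobs are not heavy. So there is still no obstruction.

Finally, take a relaxed packing and remove the tiny jobs. Add them back whole, each to a bag whose rounded size is below its capacity. Such a bag exists by the bound on the total size. Bag $h$ ends with rounded size at most $a_h+\xi t\le(1+\xi)a_h$, and hence with true size at most $\frac{1+\xi}{1-\xi}a_h$. It remains to choose $\xi$ so that $(1+\xi)^3/(1-\xi)\le1+\epsilon$.\qed
\end{proof}

\section{A Special Case: Infinitesimal Jobs}

With infinitesimal jobs, the algorithm may choose any $m$ nonnegative bag sizes that sum to $P$. We scale so that $P=m$ and each speed vector sums to $m$, which makes the optimal makespan $1$.

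Recall $\rho(\alpha)$ from~\eqref{eq:rho}. Since $1/x\le1/(1-e^{-x})\le1+1/x$, it lies between $(1+\alpha)^2/(4\alpha)$ and $1+(1+\alpha)^2/(4\alpha)$. Taking $x=2/5$ shows that $\rho(\alpha)>2$ for $\alpha\le1/5$, so the following bounds coincide in that range.

\begin{theorem}\label{thm:sand}
Let $\alpha\in(0,1)$ and let the jobs be infinitesimal. There is a $(1+\alpha)$-consistent algorithm with robustness $\max\{2,\rho(\alpha)\}$, and every deterministic $(1+\alpha)$-consistent algorithm has robustness at least $\rho(\alpha)$.
\end{theorem}

The geometric limit on bag sizes used in the proof, and the true speeds that show it to be necessary, come from the setting without predictions~\cite{EHMNSS,MS}. Our contribution is to combine this limit with consistency.

\begin{proof}
Write $\gamma=1-1/m$.

\emph{Upper bound.} Let $\beta=\max\{2,\rho(\alpha)\}$ and $X_0=\beta m$, and give machine $i$ room $(1+\alpha)\hat s_i$. In step $j=1,\dots,m$, take a machine with the largest remaining room $r_j$, reserve $a_j=\min\{r_j,X_{j-1}/m\}$ on it, and set $X_j=X_{j-1}-a_j$. Bags of sizes at most $a_1,\dots,a_m$ are $(1+\alpha)$-consistent by construction. They are also $\beta$-robust: if we place $a_1,a_2,\dots$ within the budgets $\beta s_i$, then the total unused budget before step $j$ is $X_{j-1}\ge ma_j$. It remains to show that $\sum_ja_j\ge m$.

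Suppose not. Then $X_j>m$ for all $j$, and the total remaining room always exceeds $\alpha m$. Call step $j$ \emph{capped} if $a_j<r_j$, and let $k$ be the number of capped steps. The other steps exhaust $m-k$ distinct machines. Hence $k\ge1$, and every $r_j$ exceeds $y=\alpha m/k$. Also $y<1$, since otherwise every $a_j$ would exceed $1$. If $h_j$ denotes the number of capped steps after step $j$, then
\[
X_m=\gamma^kX_0-\sum_{j\text{ not capped}}\gamma^{h_j}a_j.
\]
Each term of the sum is at least $y$. This is clear if $h_j=0$. Otherwise let $j'$ be the next capped step. Then $a_j=r_j\ge r_{j'}>X_{j'-1}/m$, so $\gamma^{h_j}a_j\ge X_m/m>1>y$. With $x=k/m$, we reach the contradiction
\[
\sum_ja_j=X_0-X_m\ge\beta m(1-e^{-x})+m(1-x)\frac\alpha x\ge m.
\]

\emph{Lower bound.} Let $m\ge2$, let $b_1\ge\dots\ge b_m$ be $\beta$-robust bag sizes, and put $T_k=\sum_{j\le k}b_j$. We claim that $T_k+(m-1)b_k\le\beta m$ for all $k$. Otherwise there is $z>0$ with $(\beta m-T_k)/(m-1)<\beta z<b_k$ and $(m-1)z<m$. Take $m-1$ machines of true speed $z$ and one of speed $m-(m-1)z$. Within makespan $\beta$, none of the $k$ largest bags fits on a machine of speed $z$, and together they do not fit on the remaining machine. This proves the claim. It is equivalent to $\beta m-T_k\ge\gamma(\beta m-T_{k-1})$, so $T_k\le\beta m(1-\gamma^k)$.

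Now let $x$ attain the maximum in~\eqref{eq:rho}, and put $y=\alpha/x<1+\alpha$. Predict speed $y/(1+\alpha)$ for $m-1$ machines and give the remaining speed to the last one. In a schedule of makespan at most $1+\alpha$, the first $m-1$ machines receive at least $(m-1)y-\alpha m=(m-1-xm)y$, in bags of size at most $y$. So at most $k=\min\{m,\lfloor xm\rfloor+1\}$ bags are larger than $y$, and $m\le T_k+(m-k)y$. Letting $m\to\infty$ gives $1\le\beta(1-e^{-x})+(1-x)\alpha/x$, that is, $\beta\ge\rho(\alpha)$.\qed
\end{proof}

\appendix
\section{Missing Analysis from Section~\ref{sec:lower}}
\label{app:lower}

Both proofs use a prediction with one \emph{fast} machine and $m-1$ \emph{slow} machines, and true speeds that all equal $1$. Both also use the following observation: if a schedule of $m$ bags leaves exactly $h$ slow machines without jobs, then the fast machine has at most $h+1$ nonempty bags.

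\subsection{Proof of Proposition~\ref{prop:unit}}

Fix an integer $k\ge1$. Take $m(k+1)$ unit jobs and predicted speeds $(m+k,k,\dots,k)$, so that $opt(\p,\spred)=1$ and $opt(\p,\s)=k+1$. For a given partition, let $1+x$ be its best makespan under $\spred$, and let $b\ge k+1$ be the size of its largest bag. Its ratio under $\s$ is at least $b/(k+1)$.

Put $y(x)=1+x(m+k)/k$, and suppose that $x<1/k$. Then each slow machine receives at most $k$ jobs. If $h$ of them receive none, the fast machine receives at least $m+k+hk$ jobs. This implies $h+1\le y(x)$, and so
\begin{equation}\label{eq:unit}
b\ge\frac{m+k+hk}{h+1}\ge k+\frac m{y(x)}.
\end{equation}

For a deterministic algorithm, take $k=\lceil1/\alpha\rceil-1$, so that $x\le\alpha<1/k$. As $m\to\infty$ we have $m/y(\alpha)\to k/\alpha$. The robustness is therefore at least $(1+1/\alpha)\frac k{k+1}\ge(1+1/\alpha)(1-\alpha)=1/\alpha-\alpha$.

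For a randomized algorithm we may assume $\alpha\le1/2$. Take $k=\lfloor1/(2\alpha)\rfloor$ and $y_0=y(\alpha)$. For large $m$, every partition satisfies
\[
b\ge k+m\,\frac{2y_0-y(x)}{y_0^2}.
\]
For $x<1/k$ this follows from~\eqref{eq:unit} and the convexity of $1/y$. For $x\ge1/k\ge2\alpha$ we have $y(x)\ge2y_0-1$, so the right-hand side is at most $k+m/y_0^2\le k+1$. Consistency gives $\mathbb E[x]\le\alpha$, and hence $\mathbb E[b]\ge k+m/y_0$. Letting $m\to\infty$, the robustness is at least $(1+1/\alpha)\frac k{k+1}\ge(1+1/\alpha)(1-2\alpha)\ge1/\alpha-2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an integer $G\ge2$ and write $A=1/\alpha$. We prove a lower bound of $A+1-2/(G-1)-o(1)$ as $\alpha\to0$. The theorem follows because $G$ is arbitrary.

\paragraph{Constants that depend only on $G$.} Let $r=4G+6$. By the prime number theorem, there is an integer $c\ge2$ such that $g=rc$ is at least $16G^2$ and $[g/2,g]$ contains $r$ distinct primes $\pi_1,\dots,\pi_r$. Put
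\[
M=\pi_1\cdots\pi_r,\qquad D=gM,\qquad\sigma=G/g\le1/8.
\]
Each $\pi_i$ exceeds $c$. By the Chinese remainder theorem, there are $z_i\in\{1,\dots,M-1\}$ with $cz_i\equiv1\pmod{\pi_i}$ and $z_i\equiv0\pmod{\pi_{i'}}$ for all $i'\ne i$. Note that $c\sum_iz_i\equiv1$ and $\pi_iz_i\equiv0\pmod M$.

\paragraph{Parameters that depend on $\alpha$.} Let $\nu=\lceil A+1+D/G\rceil$ and $\lambda=\nu-A-1$, so that $D/G\le\lambda<D/G+1$. Let $W$ be the largest integer less than $\nu D/\lambda$ with $W\equiv-1\pmod M$, and put
\[
d=W/\nu,\qquad q=W-D-d.
\]
We have $G-1/16\le G-G^2/D\le D/\lambda\le G$ and $D/\lambda-M/\nu\le d<D/\lambda$. As $\alpha\to0$, we also have $\alpha\nu\to1$ and $W\to\infty$. So for all sufficiently small $\alpha$,
\begin{equation}\label{eq:params}
G-\tfrac18\le d\le G,\qquad\alpha(W+1)\le G+\tfrac18,\qquad2q>W+G+2.
\end{equation}
Moreover, $\nu q=AW-(\nu D-\lambda W)$ and $0<\nu D-\lambda W\le\lambda M$. Hence
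\begin{equation}\label{eq:nuq}
AW-\lambda M\le\nu q<AW.
\end{equation}
The last inequality says that $\alpha q<d$. Choose an integer $N$ with $N(d-\alpha q)>W$, and let $H=N(W+1-D)$, a positive multiple of $M$.

\paragraph{The instance.} Besides its size, each job has an integer \emph{value}, which is used only in the analysis. We write $v(X)$ for the total value of a set $X$. There are the following kinds of jobs, where $i\in[r]$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
Job & filler & marked $i^+$ & marked $i^-$ & big\\ \hline
Value & $M$ & $z_i$ & $M-z_i$ & $W-D=q+d$\\ \hline
Size & $M$ & $z_i+\sigma$ & $M-z_i+\sigma$ & $q$\\ \hline
\end{tabular}
\end{center}
We specify the instance by a schedule in which the predicted speed of each machine equals the total size of its jobs. Thus $opt(\p,\spred)=1$.
\begin{itemize}
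\item For each $i\in[r]$ there are $cH$ slow machines of \emph{type $i$}. Each has a big job, a job $i^+$, a job $i^-$, and $g-1$ fillers, with total value $W$ and size $W-d+2\sigma$.
\item There are $N$ slow machines of \emph{type $0$}. Each has $(W+1)/M$ fillers, with total value and size $W+1$.
\item The fast machine has $N$ big jobs.
\end{itemize}
There are $m=rcH+N+1$ machines and $m-1$ big jobs. We first show that the jobs can be spread almost evenly.

\begin{lemma}\label{lem:even}
If all true speeds equal $1$, then $opt(\p,\s)\le W+2$.
\end{lemma}
\begin{proof}
Form one group for each big job. Give each of $H$ groups $c$ copies of every job $i^+$. In such a group, the marked jobs have total value at most $D$ and congruent to $1$ modulo $M$, so fillers can complete the group to value $W+1$.

For each $i$, give each of $cH/\pi_i$ further groups $\pi_i$ copies of $i^-$. There are enough groups, since $H+\sum_icH/\pi_i\le(r+1)H\le m-1$. In such a group, the value of the marked jobs is at most $D$ and is a multiple of $M$. Complete these groups, and all remaining groups, to value $W$ with fillers.

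All big and marked jobs have been used. The groups have total value $(m-1)W+H$. This equals the total value $rcHW+N(W+1)+N(W-D)$ of the instance, so exactly the available fillers have been used. Each group has one big job and at most $g$ marked jobs, so its size is at most $W+1-d+G\le W+2$.\qed
\end{proof}

The residues $z_i$ ensure that a value slightly above a multiple of $M$ requires many marked jobs.

\begin{lemma}\label{lem:gap}
Let $X$ be a set of fillers and marked jobs, let $Y$ be a multiple of $M$, and let $j\in\{1,2\}$. If $v(X)\ge Y+j$, then $p(X)\ge Y+j(G+1)$.
\end{lemma}
\begin{proof}
Write $v(X)=Y+u$. If $u\ge2G+2$, the claim follows from $p(X)\ge v(X)$. So assume $j\le u\le2G+1$. Let $x_i$ be the number of jobs $i^+$ in $X$ minus the number of jobs $i^-$ in $X$. Modulo $\pi_i$ we have $u\equiv x_iz_i$, and so $x_i\equiv cu$. Since
\[
jc\le cu\le(2G+1)c=g/2-2c\le\pi_i-jc,
\]
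we get $|x_i|\ge jc$ for every $i$. Thus $X$ has at least $jcr=jg$ marked jobs, and $p(X)\ge v(X)+jg\sigma\ge Y+j+jG$.\qed
\end{proof}

As a consequence, a consistent schedule cannot add value to any slow machine.

\begin{lemma}\label{lem:nogain}
In a schedule with makespan at most $1+\alpha$ under $\spred$, a machine of type $i\ge1$ receives value at most $W$, and a machine of type $0$ receives value at most $W+1$.
\end{lemma}
\begin{proof}
By~\eqref{eq:params}, a machine of type $i\ge1$ receives size at most $W-d+2\sigma+G+1/8\le W+1/2$, and a machine of type $0$ receives size at most $W+G+9/8$. In particular, neither receives two big jobs.

Consider a set of value at least $W+1$. If it has no big job, its size is at least its value. If it has one, then Lemma~\ref{lem:gap} for the other jobs, with $Y=D$ and $j=1$, gives size at least $q+D+G+1\ge W+1$. So the set does not fit on a machine of type $i\ge1$.

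Now consider a set of value at least $W+2$. If it has no big job, then Lemma~\ref{lem:gap} with $Y=W+1$ and $j=1$ gives size at least $W+G+2$. If it has one, then the lemma with $Y=D$ and $j=2$ gives size at least $q+D+2G+2\ge W+G+2$. So the set does not fit on a machine of type $0$.\qed
\end{proof}

We can now finish the proof of Theorem~\ref{thm:lower}. The bags of a $(1+\alpha)$-consistent algorithm have a schedule with makespan at most $1+\alpha$ under $\spred$. Suppose that it leaves $h$ slow machines without jobs. By Lemma~\ref{lem:nogain}, the fast machine receives value at least $N(q+d)+hW$, while it receives size at most $(1+\alpha)Nq$. Value minus size equals $d$ for a big job and is at most zero for every other job. So the number of big jobs on the fast machine is at least
\[
\frac{N(d-\alpha q)+hW}d>\frac{(h+1)W}d=(h+1)\nu.
\]
These jobs lie in at most $h+1$ bags, so some bag contains at least $\nu+1$ of them. By Lemma~\ref{lem:even} and~\eqref{eq:nuq}, the robustness is at least
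\[
\frac{(\nu+1)q}{W+2}\ge\frac{(A+1)W-\lambda M-D-G}{W+2}\ge A+1-\frac{2(A+1)}W-\frac{\lambda M+D+G}W.
\]
Here $W=\nu d\ge(A+1)(G-1)$, and $\lambda M+D+G$ is bounded in terms of $G$ alone. The right-hand side is therefore at least $A+1-2/(G-1)-o(1)$ as $\alpha\to0$.\qed

\end{document}
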